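# Regret in Hindsight for Nonstochastic Contextual Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial bandit problem of Zierahn et al. (2023), a learner sees an i.i.d. context in $\mathbb R^d$, selects at most $m$ of $K$ sub-actions, and pays a bilinear loss. The known pseudo-regret bounds are much smaller with semi-bandit feedback than with full-bandit feedback. We ask how much of this advantage remains when the benchmark is the best linear policy on the realised sequence. Assume that the context distribution is known, $K\ge 2m$ and $T\ge dmK$. For shortest paths with $d,m\ge2$, we show that the worst-case semi-bandit regret is $\widetilde\Theta(m\sqrt{dKT})$. Our main result is that general action sets are harder. For every $\varepsilon>0$, if $m$ is large and $d$ exceeds a suitable power of $m$, some action set and context distribution force regret $\Omega(m^{3/2-\varepsilon}\sqrt{dKT})$, even with full information and i.i.d. losses. Full-bandit feedback already suffices for $\widetilde O(m^{3/2}\sqrt{dKT})$, so the exponent $3/2$ is optimal under all three kinds of feedback. The construction uses contexts with many digits, which we prove to be unavoidable.

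## 1 INTRODUCTION

Contextual combinatorial bandits model repeated decisions, such as routing or slate recommendation, in which the action has several components and depends on side information. Zierahn et al. (2023) studied the problem with i.i.d. contexts and adversarial bilinear losses, extending Neu and Olkhovskaya (2020). For well-conditioned contexts they obtain regret $\widetilde O(m\sqrt{dKT})$ with semi-bandit feedback and $\widetilde O(m^2\sqrt{dKT})$ with full-bandit feedback. Their lower bounds, stated for a restricted class of algorithms, are smaller by $\sqrt m$, and they ask whether this factor is necessary.

These guarantees concern *pseudo-regret*: the comparator is fixed before the contexts are drawn. A natural improvement would be to obtain the same rates for the *regret in hindsight*, against the policy that did best on the rounds actually played. For this to be possible the comparators must be restricted. The obvious class consists of the linear policies $x\mapsto\arg\min_A x^\top WA$, which include the optimal pseudo-regret comparator. The class has only $dK$ parameters, so one might expect the stronger benchmark to cost little. We show that it can cost almost the entire advantage of semi-bandit feedback.

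Our results are as follows, for $K\ge2m$ and $T\ge dmK$. The lower bounds hold for all learners, with full information and i.i.d. losses. The upper bounds allow a nonoblivious adversary, assume a known context distribution, and make no claim of computational efficiency.

- For all $d,m\ge2$, a shortest-path problem forces regret in hindsight $\Omega(m\sqrt{dKT})$ (Theorem 7). With semi-bandit feedback this is tight up to logarithms for paths, and also for arbitrary action sets when the contexts are polynomially bounded integer vectors (Theorem 5).
- For every $\varepsilon>0$ there is a $C$ such that, for $m\ge C$ and $d\ge m^C$, some instance forces $\Omega(m^{3/2-\varepsilon}\sqrt{dKT})$. If $K\ge m^C$, dimension $d\ge m^\varepsilon$ suffices for $\Omega(m^{5/4-\varepsilon}\sqrt{dKT})$ (Theorem 8).
- On every instance, full-bandit feedback suffices for $\widetilde O(m^{3/2}\sqrt{dKT})$ (Theorem 6).

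The semi-bandit algorithm used for comparison has pseudo-regret $\widetilde O(\sqrt{dmKT})$. The extra $\sqrt m$ is therefore unnecessary for pseudo-regret. In hindsight it is necessary, and in general it is not enough.

The main construction shows that each entry of $W$ can store almost $m$ bits, any of which the policy can retrieve by a single linear optimisation. The difficulty is that actions are binary. The direct way to read $B$ digits of a number $s$ is to place $s,2s,\dots,2^{B-1}s$ in $B$ different entries, which gains nothing. We let different numbers share these copies and use the context and the action together to cancel the interference. A constant-size arrangement gives a constant gain, and tensor powers make the gain polynomial.

Later work on this model and on adversarial linear contextual bandits has also focused on pseudo-regret (Liu et al., 2023; van Erven et al., 2025; Li et al., 2025). For finite policy classes, Kale et al. (2010) obtain $O(\sqrt{mKT\ln|\Pi|})$ for slates, and Banihashem and Hajiaghayi (2026) bound regret on the realised contexts when $m=1$. Qin and Zhang (2026) give nearly matching semi-bandit bounds for finite regression classes. We know of no earlier lower bound above $\sqrt{dmKT}$ by a polynomial factor for the bilinear semi-bandit model.

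The closest results are in multiclass learning. Capacity bounds of order $dK\ln|\mathcal A|$, up to further logarithms, are known for linear policies (El Balghiti et al., 2019). Daniely and Shalev-Shwartz (2014) show that the logarithm of the number of labels can be necessary when the joint feature map may be designed freely. Here the features must be $x\otimes A$ with $A$ binary, which causes the difficulty described above. We borrow bit extraction from Bartlett et al. (1998), the exponential complexity of parametric 0/1 optimisation from Carstensen (1983), and alignment by monomials from Cadambe and Jafar (2008).

Section 2 defines the setting. Sections 3 and 4 give the upper bounds, which use standard tools and are proved in the appendix. Section 5 contains the lower bounds and their proofs.

## 2 PRELIMINARIES

Let $\mathcal A\subseteq\{0,1\}^K$ satisfy $\|A\|_1\le m\le K$ for all $A\in\mathcal A$. We do not require $\mathcal A$ to span $\mathbb R^K$. Let $\mathcal D$ be a known distribution with bounded support $\mathcal X\subseteq\mathbb R^d$ and $\mathbb E[XX^\top]\succ0$. Round $t$ proceeds as follows.

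1. The adversary, who knows the past, chooses $\Theta_t\in\mathbb R^{d\times K}$ with $\|\Theta_t^\top x\|_\infty\le1$ for all $x\in\mathcal X$.
2. A fresh context $X_t\sim\mathcal D$ is revealed.
3. The learner plays $A_t\in\mathcal A$ and pays $X_t^\top\Theta_tA_t$.
4. The learner sees this total (*full-bandit*), the losses of its chosen sub-actions (*semi-bandit*), or all of $\Theta_t$ (*full information*).

**Additional notation.** Put $\Lambda=m\ln(eK/m)$, so that $\ln|\mathcal A|\le\Lambda\le K$. We write $\mathbb E_t$ for expectation given the past and $\Theta_t$, and $\otimes$ for the Kronecker product. Tildes on asymptotic notation hide powers of $\ln(KT)$.

**Regret.** For $W\in\mathbb R^{d\times K}$, let $\pi_W(x)$ minimise $x^\top WA$ over $\mathcal A$, with ties broken by the smallest value of $\sum_k2^kA_k$. The pseudo-regret and the regret in hindsight are
$$
\mathcal R_T=\sup_{\pi:\mathcal X\to\mathcal A}\mathbb E\sum_{t=1}^TX_t^\top\Theta_t\big(A_t-\pi(X_t)\big),\qquad
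\mathcal H_T=\mathbb E\max_W\sum_{t=1}^TX_t^\top\Theta_t\big(A_t-\pi_W(X_t)\big).
$$
The first supremum is attained by $\pi_W$ with $W=\mathbb E\sum_t\Theta_t$, so $\mathcal R_T\le\mathcal H_T$.

**Regret decomposition.** Let $\bar A_t(x)$ be the mean action that the learner would play on context $x$ in round $t$. As in Neu and Olkhovskaya (2020), take a ghost context $X_0\sim\mathcal D$ independent of the game, and define
$$
\mathcal G_T=\mathbb E\max_{A\in\mathcal A}\sum_{t=1}^TX_0^\top\Theta_t\big(\bar A_t(X_0)-A\big).
$$
Let $N(n)$ be the largest number of sequences $(\pi_W(x_1),\dots,\pi_W(x_n))$ obtained by varying $W$, over all $x_1,\dots,x_n\in\mathcal X$.

**Lemma 1.** *For every learner and adversary, $\mathcal R_T\le\mathcal G_T$ and*
$$
\mathcal H_T\le\mathcal G_T+14m\sqrt{T\ln\big(eN(2T)\big)}.
$$

**Lemma 2.**

*(a) For every action set, $\ln N(n)\le dK(2\Lambda+\ln n)$.*

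*(b) If $\mathcal X\subseteq\{-Q,\dots,Q\}^d$, then $\ln N(n)\le dK\ln(2nQ+1)$.*

*(c) If $\mathcal A$ is the set of source–sink paths of a directed acyclic multigraph with $K$ edges, then $\ln N(n)\le dK(1+\lceil\log_2m\rceil)\ln(33nK^4)$.*

Both lemmas are proved in Appendix A.

## 3 SEMI-BANDIT SETTING

We run entropic mirror descent at each context, with a clipped and optimistic version of the estimator of Zierahn et al. (2023). Delete the sub-actions that occur in no action. Let $\mathcal P=\mathrm{Conv}(\mathcal A)$ and $\varphi(p)=\sum_i(p_i\ln p_i-p_i)$, with Bregman divergence $D_\varphi$. Set $\eta=\frac14\sqrt{\Lambda/(dKT)}\le\frac14$ and
$$
p_1(x)=\arg\min_{p\in\mathcal P}\varphi(p),\qquad
p_{t+1}(x)=\arg\min_{p\in\mathcal P}\big\{\eta\langle p,\widetilde\ell_t(x)\rangle+D_\varphi(p,p_t(x))\big\}.\tag{1}
$$
The learner plays a random action with mean $p_t(X_t)$.

All coordinates of $p_t(x)$ are positive, so $\Sigma_{t,i}=\mathbb E_{X_0}[p_{t,i}(X_0)X_0X_0^\top]$ is invertible. Define
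$$
\ell_{t,i}(x)=(x^\top\Theta_t)_i,\qquad
\widehat\ell_{t,i}(x)=x^\top\Sigma_{t,i}^{-1}X_t\,\ell_{t,i}(X_t)(A_t)_i,\qquad
v_{t,i}(x)=x^\top\Sigma_{t,i}^{-1}x.
$$
Direct computation gives
$$
\mathbb E_t\widehat\ell_{t,i}(x)=\ell_{t,i}(x),\qquad
\mathbb E_t\widehat\ell_{t,i}(x)^2\le v_{t,i}(x),\qquad
\mathbb E_{X_0}\sum_ip_{t,i}(X_0)v_{t,i}(X_0)\le dK.\tag{2}
$$
Let $\mathrm{clip}$ denote projection onto $[-\frac1{2\eta},\frac1{2\eta}]$. Omitting $t,i,x$, the estimate used in (1) is
$$
\widetilde\ell=\begin{cases}\mathrm{clip}(\widehat\ell)-2\eta v&\text{if }\eta v\le1,\\-1&\text{otherwise.}\end{cases}\tag{3}
$$
The variance bonus follows Bartlett et al. (2008).

**Lemma 3.** *If $\mathbb E\widehat\ell=\ell\in[-1,1]$, $\mathbb E\widehat\ell^2\le v$ and $0<\eta\le1/4$, then*
$$
\eta\widetilde\ell\ge-1,\qquad \mathbb Ee^{\eta(\widetilde\ell-\ell)}\le1,\qquad \mathbb E\big[\ell-\widetilde\ell+\eta\widetilde\ell^2\big]\le7\eta v.
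$$

**Lemma 4.** *The algorithm satisfies $\mathcal G_T\le10\sqrt{\Lambda dKT}$.*

The proofs are in Appendix B. Lemmas 1, 2 and 4 give the following result.

**Theorem 5.** *With semi-bandit feedback and known $\mathcal D$, the algorithm has $\mathcal R_T\le10\sqrt{\Lambda dKT}$. If $\mathcal X\subseteq\{-Q,\dots,Q\}^d$, then*
$$
\mathcal H_T=O\Big(m\sqrt{dKT\ln(2KQT)}\Big).
$$
*For paths in a directed acyclic multigraph, with arbitrary contexts,*
$$
\mathcal H_T=O\Big(m\sqrt{dKT\ln(2m)\ln(2KT)}\Big).
$$

## 4 FULL-BANDIT SETTING

Now index the coordinates by actions and let $\mathcal P$ be the simplex over $\mathcal A$. Keep (1) and (3), and draw $A_t\sim p_t(X_t)$. Put $\ell_{t,A}(x)=x^\top\Theta_tA/m$ and
$$
\Psi_t=\mathbb E_{X_0}\sum_Ap_{t,A}(X_0)(X_0\otimes A)(X_0\otimes A)^\top .
$$
The range of $\Psi_t$ is $\mathbb R^d\otimes\mathrm{span}(\mathcal A)$. With its pseudo-inverse $\Psi_t^+$, define
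$$
\widehat\ell_{t,A}(x)=(x\otimes A)^\top\Psi_t^+(X_t\otimes A_t)\,\ell_{t,A_t}(X_t),\qquad
v_{t,A}(x)=(x\otimes A)^\top\Psi_t^+(x\otimes A).
$$
This is the tensor estimator of Zierahn et al. (2023), and it also satisfies (2). Appendix B shows that $\mathcal G_T\le10m\sqrt{\Lambda dKT}$. Lemmas 1 and 2(a) then give the general upper bound.

**Theorem 6.** *With full-bandit feedback and known $\mathcal D$, for every action set,*
$$
\mathcal H_T=O\Big(m\sqrt{dKT\big(m\ln(eK/m)+\ln T\big)}\Big).
$$

## 5 LOWER BOUNDS

An *instance* consists of an action set, a finitely supported context distribution, and a distribution from which the $\Theta_t$ are drawn independently. The learner may know the instance and receives full information.

**Theorem 7.** *Let $d,m\ge2$, $K\ge2m$ and $T\ge dK$. There is a shortest-path instance on which every learner has*
$$
\mathcal H_T\ge\tfrac1{28}\,m\sqrt{dKT}.
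$$
*Its contexts can be taken in $\{-K,\dots,K\}^d$.*

**Theorem 8.** *For every $\varepsilon>0$ there are $c,C>0$ such that the following hold whenever $m\ge C$, $K\ge2m$ and $T\ge dmK$.*

*(a) If $d\ge m^C$, there is an instance on which every learner has*
$$
\mathcal H_T\ge c\,m^{3/2-\varepsilon}\sqrt{dKT}.
$$

*(b) If $d\ge m^\varepsilon$ and $K\ge m^C$, there is an instance on which every learner has*
$$
\mathcal H_T\ge c\,m^{5/4-\varepsilon}\sqrt{dKT}.
$$

### 5.1 Shattering with a block

We say that $\mathcal A$ *shatters* $x_1,\dots,x_V$ *with block* $P\subseteq[K]$ if two conditions hold:

- some $\theta\in\mathbb R^d$ has $\theta^\top x_i=1$ for all $i$;
- for every $y\in\{0,1\}^V$ there is a $W$ such that, for each $i$, all coordinates of $\pi_W(x_i)$ in $P$ equal $y_i$.

The usual random-sign argument converts shattering into regret.

**Lemma 9.** *If $\mathcal A$ shatters $V$ contexts with block $P$, there is an instance with action set $\mathcal A$ on which every learner has $\mathcal H_T\ge\frac{|P|}4\sqrt{T\min\{V,T\}}$.*

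*Proof.* By discarding contexts, assume $V\le T$. Let $\mathcal D$ be uniform on those that remain. Take $\Theta_t=\zeta_t\theta\mathbf 1_P^\top$ with independent uniform signs $\zeta_t$. Every learner has expected loss zero.

Let $S_i=\sum_t\zeta_t\mathbb 1[X_t=x_i]$. Some linear policy uses the block exactly at the contexts with $S_i<0$, so $\mathcal H_T\ge\frac12|P|V\,\mathbb E|S_1|$. With $\nu=T/V\ge1$ we have $\mathbb ES_1^2=\nu$ and $\mathbb ES_1^4<\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives
$$
\mathbb E|S_1|\ge\frac{(\mathbb ES_1^2)^{3/2}}{(\mathbb ES_1^4)^{1/2}}>\frac{\sqrt\nu}2 .
$$
This proves the bound with strict inequality. To ensure $\mathbb E[XX^\top]\succ0$, move a sufficiently small mass onto any basis of $\mathbb R^d$ contained in the hyperplane $\theta^\top x=1$. □

*Proof of Theorem 7.* Let $n=\lfloor(K-m+1)/2\rfloor\ge K/4$. The graph has two bundles of $n$ parallel edges. Bundle 0 joins the source to the sink. Bundle 1 joins the source to the start of a chain $P$ of $m-1$ edges that ends at the sink. If one edge is left over, it joins source and sink and is given a prohibitively large weight.

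Let $b=\lfloor d/2\rfloor\ge d/3$. Use the contexts $e_r\otimes(1,i)$ for $r\in[b]$ and $i\in[n]$, padded with a zero if $d$ is odd. The vector $\theta=\sum_re_r\otimes(1,0)$ has inner product one with each of them, and the hyperplane $\theta^\top x=1$ contains a basis of 0/1 vectors.

Given $y\in\{0,1\}^{b\times n}$, give the chain weight zero. At context $(r,i)$, give edge $j$ of bundle $u\in\{0,1\}$ the weight
$$
j^2-2ij+\tfrac12\mathbb 1[u\ne y_{r,j}].
$$
This is linear in the context. Since $j^2-2ij=(j-i)^2-i^2$, the shortest path has $j=i$ and $u=y_{r,i}$. Thus $bn\ge dK/12$ contexts are shattered with $|P|\ge m/2$, and Lemma 9 applies. □

### 5.2 Layouts

The last proof stores a bounded number of bits per entry of $W$. To store more, we use the following object.

**Definition.** A *layout* for $g\in\mathbb R^B$, of shape $d_1\times K_1$, consists of $D$ *cells*. Cell $p$ has a *key* $\xi_p\in\mathbb R^{d_1}$ and an integer matrix $U_p\in\mathbb Z^{K_1\times B}$. For every $s\in\mathbb R^D$ there must be a $W\in\mathbb R^{d_1\times K_1}$ with
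$$
\xi_p^\top WU_p=s_p\,g^\top\qquad\text{for all cells }p.\tag{4}
$$
The *rate* is $\rho=D/(d_1K_1)$. The layout has *width* $\mu$ and *height* $h\in\mathbb N$ if every $U_p$ has at most $\mu$ nonzero rows and entries of absolute value at most $h$.

Storing each vector $s_pg$ separately gives rate $1/B$. The next two layouts have constant rate, and their heights do not depend on $g$.

**Lemma 10.** *For every $\kappa\ge2$ and $g\in\mathbb R^\kappa$ there is a layout of shape $\binom{2\kappa^2}{\kappa^2}\times2\kappa$, rate $1/4$, width $2\kappa$ and height $\kappa^2$.*

*Proof.* Let $Y$ be a $\kappa\times\kappa$ matrix of variables. Let $\xi(Y)$ list all monomials of degree at most $\kappa^2$ in its entries. There are $d_1=\binom{2\kappa^2}{\kappa^2}$ of them.

Let $\mathcal M$ be the set of $\kappa\times\kappa$ matrices with nonnegative integer entries summing to at most $\kappa^2-1$. Then $|\mathcal M|=\binom{2\kappa^2-1}{\kappa^2}=d_1/2$. Every function on $\mathcal M$ is the restriction of a polynomial of degree at most $\kappa^2-1$. Indeed, $\prod_{a,b}\binom{Y_{ab}}{M_{ab}}$ equals one at $M$ and vanishes at $M'\in\mathcal M$ unless $M'\ge M$ entrywise, so these polynomials form a triangular system. The same interpolation property holds on every translate of $\mathcal M$.

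The cells are the pairs $(M,j)\in\mathcal M\times[\kappa]$, with
$$
\xi_{M,j}=\xi(M+ge_j^\top),\qquad U_{M,j}^\top=\begin{pmatrix}-M&I\end{pmatrix}.
$$
There are $\kappa d_1/2$ cells, so the rate is $1/4$.

Given $s$, choose for each $j$ a polynomial $f_j$ of degree at most $\kappa^2-1$ such that $f_j(M+ge_j^\top)=s_{M,j}$ for all $M\in\mathcal M$. Write $f=(f_1,\dots,f_\kappa)^\top$. The $2\kappa$ entries of $f(Y)$ and $Yf(Y)$ have degree at most $\kappa^2$. Let their coefficient vectors be the columns of $W$. At $Y=M+ge_j^\top$,
$$
U_{M,j}^\top W^\top\xi(Y)=-Mf(Y)+Yf(Y)=g\,f_j(Y)=s_{M,j}\,g .
$$
This is (4). □

The second layout has two-dimensional keys and larger width. Its parity checks are those of the array codes of Fazeli et al. (2015).

**Lemma 11.** *For every $\kappa\ge2$ and $g\in\mathbb R^\kappa$ there is a layout of shape $2\times2\kappa^\kappa$, rate $1/4$, width $\kappa^2$ and height $\kappa!$.*

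*Proof.* The cells are the points $\tau\in\{1,\dots,\kappa\}^\kappa$. The columns of $W$ are indexed by the $2\kappa^\kappa$ points of $\{0,\dots,\kappa\}^\kappa$ with at most one zero coordinate. Extend $s$ to these points so that it sums to zero on every axis-parallel line through a cell. This is possible because each such line contains exactly one new point, and each new point lies on exactly one such line.

Let column $\tau'$ of $W$ be $\frac{s_{\tau'}}{\kappa!}(-\langle g,\tau'\rangle,1)^\top$, and let $\xi_\tau=(1,\langle g,\tau\rangle)^\top$. Column $i$ of $U_\tau$ is supported on the $\kappa$ points $\tau'\ne\tau$ of the line through $\tau$ in direction $i$. Its entry at $\tau'$ is the integer $\kappa!/(\tau_i'-\tau_i)$. Summing over these points,
$$
(\xi_\tau^\top WU_\tau)_i=\sum_{\tau'}\frac{s_{\tau'}\,g_i(\tau_i-\tau_i')}{\tau_i'-\tau_i}=-g_i\sum_{\tau'}s_{\tau'}=g_is_\tau .\qquad\square
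$$

**Lemma 12.** *Layouts for $g$ and $g'$ yield a layout for $g\otimes g'$ in which both dimensions, the number of cells, the rate, the width and the height are the products of the original values.*

*Proof.* Give cell $(p,p')$ the key $\xi_p\otimes\xi'_{p'}$ and the matrix $U_p\otimes U'_{p'}$. Let $W_p$ and $W'_{p'}$ solve (4) for the unit vectors $e_p$ and $e_{p'}$. By the mixed-product rule, $W=\sum_{p,p'}s_{p,p'}W_p\otimes W'_{p'}$ solves (4) for $s$. □

### 5.3 From layouts to action sets

**Lemma 13.** *Consider a layout for $g=(1,2,\dots,2^{B-1})^\top$ with width $\mu\ge B$. Let $w$ be the number of binary digits of $hD^2B^2$. Suppose that*
$$
m\ge12\mu w,\qquad K\ge\max\{2m,\,6K_1w\},\qquad d\ge d_1+5 .
$$
*Then some action set with parameters $K,m$ shatters at least $\rho B\,dK/(48w)$ contexts in $\mathbb R^d$ with a block of size $\lceil m/2\rceil$.*

*Proof.* Put
$$
n=\Big\lfloor\frac K{6K_1w}\Big\rfloor\ge\frac K{12K_1w},\qquad b=\Big\lfloor\frac{d-3}{d_1}\Big\rfloor\ge\frac d{4d_1}.
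$$
Number the pairs $(p,j)$ of a cell and a digit position by *addresses* $a\in[DB]$. For $v\in\{0,\dots,2^B-1\}$, let $\bar v$ be its vector of binary digits, so that $g^\top\bar v=v$.

*Actions.* A *register* is a group of sub-actions that spells a nonnegative integer in binary. Its value is a linear function of the action. We use:

- $n$ *banks*, each with one flag and $2K_1$ registers of length $w$;
- three shared registers, of lengths $w$, $w$ and $2B$;
- a block $P$ of size $\lceil m/2\rceil$.

There is one action $A(\beta,a,v)$ for each bank $\beta\in[n]$, address $a=(p,j)$ and value $v$. It raises the flag of bank $\beta$ and writes the positive and negative parts of $U_p\bar v$ in that bank. The other banks are zero. It writes $a$, $a^2$ and $v^2$ in the shared registers, and sets every coordinate of $P$ to $\bar v_j$.

All values fit, since the entries of $U_p\bar v$ are at most $hB$ in absolute value. The number of ones outside $P$ is at most
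$$
1+\mu w+2w+2B\le6\mu w\le\lfloor m/2\rfloor,
$$
so every action has at most $m$ ones. The banks occupy at most $3nK_1w\le K/2$ coordinates, and everything else occupies at most $m\le K/2$.

*Contexts.* Write $x=(1,z,z',\xi^{(1)},\dots,\xi^{(b)})$ with $\xi^{(r)}\in\mathbb R^{d_1}$, padded with zeros. For $r\in[b]$, $\beta\in[n]$ and $a=(p,j)$, the context $x_{r,\beta,a}$ has $z=\beta$, $z'=a$ and $\xi^{(r)}=\xi_p$, with the other $\xi^{(r')}$ zero. Take $\theta=e_1$. The number of contexts is $bnDB\ge\rho B\,dK/(48w)$.

*Policies.* Let bits $y_{r,\beta,(p,j)}$ be given. Let $s_{r,\beta,p}$ be the integer with these binary digits as $j$ varies. For each $(r,\beta)$, choose $W_{r,\beta}$ solving (4) for $(s_{r,\beta,p})_p$.

The numbers $\beta$ and $\beta^2$ are linear functions of the flags, and $U_p\bar v$ is a linear function of the contents of bank $\beta$. The inactive banks contribute zero. Hence for every $L$ there is a $W\in\mathbb R^{d\times K}$ such that
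$$
x^\top WA(\beta,a,v)=L(\beta^2-2z\beta)+L(a^2-2z'a)+v^2-2\sum_{r=1}^b\xi^{(r)\top}W_{r,\beta}U_p\bar v .
$$
There are finitely many contexts and actions. For large $L$, the minimiser at each $x_{r,\beta,a}$ must therefore use bank $\beta$ and address $a$. By (4), the remaining objective is $v^2-2s_{r,\beta,p}v$, whose unique minimiser is $v=s_{r,\beta,p}$. The selected action thus equals $y_{r,\beta,a}$ on $P$. □

*Proof of Theorem 8.* Fix an integer $\kappa>8$, to be chosen from $\varepsilon$. Use Lemma 10 for part (a) and Lemma 11 for part (b). The respective widths are $\mu_0=2\kappa$ and $\mu_0=\kappa^2$.

For $j=0,\dots,q-1$, take the layout for $g^{(j)}=(2^{i\kappa^j})_{i=0}^{\kappa-1}$. By base-$\kappa$ expansion,
$$
g^{(q-1)}\otimes\dots\otimes g^{(0)}=(1,2,\dots,2^{B-1})^\top,\qquad B=\kappa^q .
$$
Lemma 12 gives a layout for this vector with $\rho=4^{-q}$ and $\mu=\mu_0^q\ge B$. The numbers $h,D,B$ are $q$-th powers of constants depending only on $\kappa$. Hence $w\le a_\kappa q\le a_\kappa2^q$ for some constant $a_\kappa\ge1$.

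Let $q$ be the largest integer with $12a_\kappa(2\mu_0)^q\le m$. For large $m$ we have $q\ge1$. Moreover, $m\ge12\mu w$ and $(2\mu_0)^q>m/(24a_\kappa\mu_0)$. If the conditions on $d$ and $K$ in Lemma 13 hold, the number of shattered contexts satisfies
$$
V\ge\frac{dK(\kappa/8)^q}{48a_\kappa}\ge c_\kappa\,dK\,m^\gamma,\qquad \gamma=\frac{\ln(\kappa/8)}{\ln(2\mu_0)}\in(0,1),
$$
for some $c_\kappa\in(0,1]$. Since $T\ge dmK$, Lemma 9 gives
$$
\mathcal H_T\ge\tfrac18\sqrt{c_\kappa}\;m^{1+\gamma/2}\sqrt{dKT}.
$$

In part (a), $\gamma\to1$ as $\kappa\to\infty$, so choose $\kappa$ with $\gamma\ge1-2\varepsilon$. Here $6K_1w=6\mu w\le m$ and $d_1\le4^{\kappa^2q}\le m^{\kappa^2}$. The conditions of Lemma 13 hold once $C$ is large enough.

In part (b), $\gamma\to1/2$. Choose $\kappa$ with $\gamma\ge\frac12-2\varepsilon$ and $\log_2(2\kappa^2)\ge2/\varepsilon$. Then $d_1=2^q\le m^{\varepsilon/2}$ and $6K_1w\le6a_\kappa(4\kappa^\kappa)^q\le m^\kappa$. Again the conditions hold for large $C$. □

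## 6 DISCUSSION

**Precision.** Suppose $K$ and $T$ are polynomial in $m$. By Theorem 5, any instance with integer contexts that attains the bound of Theorem 8(a), for $\varepsilon<1/2$, needs entries with $\Omega(m^{1-2\varepsilon})$ bits. The long keys in our construction are therefore unavoidable.

**Discretisation.** Zierahn et al. (2023) estimate, with a caveat about rigour, that finite-class algorithms run on a grid of matrices would have regret of order $K\sqrt{dmT\ln T}$. For $K=2m$, small $\varepsilon$, and $d,T$ polynomial in $m$, Theorem 8(a) exceeds this by a power of $m$. Their estimate concerns pseudo-regret, so there is no contradiction, but it cannot extend to regret in hindsight against all linear policies.

**A single comparator.** Against a nonoblivious adversary, it does not help to compete only with $\pi_{\sum_t\Theta_t}$. After the $T$ rounds of Lemma 9, the adversary cancels $\sum_t\zeta_t$ in $|\sum_t\zeta_t|$ further rounds. It then plays a tiny positive multiple of the matrix $W$ chosen in that proof, followed by zero losses. The cumulative loss matrix now selects $\pi_W$. Over $2T+1$ rounds, the expected regret against this one policy is at least $\frac{|P|}4\sqrt{T\min\{V,T\}}-|P|\sqrt T-1$.

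**Open questions.** For constant $d\ge2$, our bounds place the worst-case semi-bandit exponent of $m$ between $1$ and $3/2$. The constant $C$ that we obtain in Theorem 8(a) is exponential in $1/\varepsilon$, and smaller layouts would improve it. We also do not know whether a familiar action set, such as perfect matchings, has an exponent above one.

## A DETAILS OF SECTION 2 (PRELIMINARIES)

*Proof of Lemma 1.* Since $X_t$ is independent of the past and of $\Theta_t$, we may replace it by $X_0$ in the expected loss of the learner and of any fixed policy. This gives $\mathcal R_T\le\mathcal G_T$. It also gives $\mathcal H_T\le\mathcal G_T+\mathbb E\sup_WF(\pi_W)$, where
$$
F(\pi)=\sum_t\Big(\mathbb E_{X_0}\big[X_0^\top\Theta_t\pi(X_0)\big]-X_t^\top\Theta_t\pi(X_t)\Big).
$$

We use a cover built from a sample, as in Lazaric and Munos (2009). Let $X'=(X_1',\dots,X_T')$ be an independent sample from $\mathcal D$, and put $N=N(2T)$. Choose one linear policy for each action sequence attainable on $X'$. There are at most $N$ such representatives. Given $X'$, the value of $F$ at a representative is a sum of martingale differences, each with conditional range at most $2m$. By Hoeffding's lemma, the expected maximum over representatives is at most $m\sqrt{2T\ln N}$.

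Let $Z$ be the largest number of disagreements on $X_1,\dots,X_T$ between two linear policies that agree on $X'$. Swapping each pair $(X_t,X_t')$ independently with probability $1/2$ preserves the law of the two samples. For a fixed pair of action sequences on the $2T$ points, the probability of at least $u$ disagreements on $X$ and none on $X'$ is at most $2^{-u}$. Thus $\mathbb P(Z\ge u)\le N^22^{-u}$, and $\mathbb EZ\le2\log_2N+2$.

If $\pi'$ represents $\pi$, then $T\,\mathbb P_{X_0}(\pi(X_0)\ne\pi'(X_0))\le\mathbb E[Z\mid X']$. Therefore
$$
F(\pi)-F(\pi')\le2mZ+2m\,\mathbb E[Z\mid X'].
$$
With $H=\ln(eN)$, we obtain $\mathbb E\sup_WF(\pi_W)\le m\sqrt{2TH}+12mH$. This is at most $14m\sqrt{TH}$ when $H\le T$. Otherwise use $F\le2mT$. □

*Proof of Lemma 2.* We use the standard fact that $M$ linear forms on $\mathbb R^p$ take at most $\sum_{i\le p}2^i\binom Mi\le(2M+1)^p$ sign vectors in $\{-,0,+\}^M$.

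(a) The action sequence is determined by the signs of the $n\binom{|\mathcal A|}2$ forms $W\mapsto x_i^\top W(A-A')$. Hence $N(n)\le(n|\mathcal A|^2)^{dK}$.

(b) The integer matrix $\sum_ix_i\pi_W(x_i)^\top$ takes at most $(2nQ+1)^{dK}$ values. Suppose $W$ and $W'$ give the same value. Then
$$
\sum_ix_i^\top W\big(\pi_{W'}(x_i)-\pi_W(x_i)\big)=0 .
$$
Every term is nonnegative, so $\pi_{W'}(x_i)$ is a minimiser for $W$ at each $x_i$. The same holds with $W$ and $W'$ exchanged. The common tie-breaking rule forces the two action sequences to coincide.

(c) We use the doubling idea of Gusfield (1980). Ignoring isolated vertices, the graph has at most $2K$ vertices. For each context and ordered pair of vertices, let table $j$ record the best path with at most $2^j$ edges, if one exists. Empty paths are allowed. Table 0 is determined by comparisons between parallel edges.

Weights and tie-breaking values are additive, and the graph is acyclic. Each entry of table $j+1$ is therefore the best of at most $2K$ concatenations of two entries of table $j$. Given table $j$, the next table is determined by the signs of at most $n(2K)^4$ linear forms in $W$. Each level, including level 0, thus multiplies the number of possibilities by at most $(33nK^4)^{dK}$. Table $\lceil\log_2m\rceil$ determines the action sequence. □

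## B DETAILS OF SECTIONS 3 AND 4 (UPPER BOUNDS)

*Proof of Lemma 3.* If $\eta v>1$, then $\widetilde\ell=-1\le\ell$. The first two claims are immediate, and the last expression is at most $3\le3\eta v$.

Suppose $\eta v\le1$ and write $y=\mathrm{clip}(\widehat\ell)$. Then $\eta\widetilde\ell\ge-\frac12-2\eta\ge-1$. Since $(|u|-\frac1{2\eta})_+\le\eta u^2/2$, we have $|\mathbb Ey-\ell|\le\eta v/2$. Using $e^u\le1+u+u^2$ for $u\le1$,
$$
\mathbb Ee^{\eta y}\le1+\eta\ell+\tfrac32\eta^2v\le e^{\eta\ell+2\eta^2v},
$$
which is the second claim. Finally, $\mathbb E[\ell-\widetilde\ell]\le\frac52\eta v$, and $\mathbb E\widetilde\ell^2\le(\sqrt v+2\eta v)^2\le4v$ because $\eta^2v\le1/4$. □

*Proof of Lemma 4 and its full-bandit version.* When all $\eta\widetilde\ell_{t,i}\ge-1$, the standard analysis of entropic mirror descent (see Audibert et al., 2014) gives, for every $u\in\mathcal P$,
$$
\sum_t\langle p_t-u,\widetilde\ell_t\rangle\le\frac{\varphi(u)-\varphi(p_1)}\eta+\eta\sum_{t,i}p_{t,i}\widetilde\ell_{t,i}^{\,2}.
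$$
On $\mathrm{Conv}(\mathcal A)$ we have $-\Lambda\le\varphi\le0$ by Jensen's inequality. On the simplex the range of $\varphi$ is $\ln|\mathcal A|\le\Lambda$. Evaluate everything at $X_0$ and put $Y_i=\sum_t(\widetilde\ell_{t,i}-\ell_{t,i})$. Then
$$
\max_{u\in\mathcal P}\sum_t\langle p_t-u,\ell_t\rangle\le\frac\Lambda\eta+\sum_{t,i}p_{t,i}\big(\ell_{t,i}-\widetilde\ell_{t,i}+\eta\widetilde\ell_{t,i}^{\,2}\big)+\max_{u\in\mathcal P}\langle u,Y\rangle .
$$
By Lemma 3 and (2), the middle term has expectation at most $7\eta dKT$. Applying the exponential bound of Lemma 3 round by round gives $\mathbb Ee^{\eta Y_i}\le1$.

In the semi-bandit case, set $\tau=\ln(K/m)\ge0$. Every $u\in\mathcal P$ satisfies
$$
\eta\langle u,Y\rangle\le m\tau+\sum_ie^{\eta Y_i-\tau},
$$
and the right side has expectation at most $m\tau+m=\Lambda$. In the full-bandit case, $\mathbb E\max_A\eta Y_A\le\ln|\mathcal A|\le\Lambda$.

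In both cases the expected maximum is at most $2\Lambda/\eta+7\eta dKT\le10\sqrt{\Lambda dKT}$. This bounds $\mathcal G_T$ in the semi-bandit case and $\mathcal G_T/m$ in the full-bandit case. □
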